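# Stability Limits for Random Sampling from the Watson Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how stable an exact sampler for the Watson distribution on the unit sphere of $\mathbb R^d$ can be when its random input is held fixed and the mean direction ranges over the whole sphere. For every concentration $\kappa\le0$ we find the smallest Lipschitz constant among all samplers. With $K=M((d-1)/2,d/2,-\kappa)^{1/(d-1)}$, where $M$ is Kummer's function, it equals $K-1$ for odd $d$ and $\min(1,K-1)$ for even $d$. It thus grows exponentially as $\kappa\to-\infty$ in every odd dimension. For $\kappa>0$ it is at most 1 in all dimensions. We then consider stability in $p$-th mean for fixed odd $d$ and $\kappa\to-\infty$. The optimum stays bounded for $p<d-1$ and grows exponentially for $p>d-1$. At $p=d-1$ we obtain its asymptotics with the sharp constant, which for $d=3$ gives $\sqrt{|\kappa|/8}$. The bounds for odd $d$ and negative $\kappa$ are attained by a small change to a sampler of Sablica et al. (2022). Finally, we give linear-time samplers with Lipschitz constant at most 3 for even $d$ and at most 2 for $\kappa>0$.

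**Keywords** Sampling · Watson distribution · Common random numbers · Lower bounds · Vector fields on spheres

## 1 Introduction

The cost of one draw from the Watson distribution is by now well understood. Sablica et al. (2022) give two samplers. The first specializes the angular central Gaussian (ACG) envelope of Kent et al. (2018). The second draws from a projected Saw distribution (Saw, 1978; Ulrich, 1984) and brings in the mean direction $\mu$ by a projection instead of a rotation. It needs $O(d)$ operations per draw, which is the size of the output. Power (2026a,b) has since proved efficiency bounds for the related Bingham and von Mises–Fisher samplers that are uniform in the parameters.

Many applications also need a sampler to react gently to a change of $\mu$ when the seed is kept. Examples are comparisons with common random numbers and reparameterization gradients (e.g., Davidson et al., 2018). Here both Watson samplers leave room for improvement. The ACG sampler jumps when an acceptance decision changes. The Saw sampler is singular where its projection vanishes, and for $d=3$ its derivative in $\mu$ has infinite variance.

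We show how far these defects can be removed by any exact sampler, regardless of cost. For girdle distributions ($\kappa<0$) the answer depends on the parity of $d$. A girdle draw is nearly orthogonal to $\mu$, so a continuous sampler with a fixed seed is nearly a unit tangent field on the sphere. For odd $d$ the hairy ball theorem forces it to return $\pm\mu$ somewhere. Exactness allows this only on an exponentially small set, so the sampler must be steep there. We turn this observation into the exact optimal Lipschitz constant for all $d\ge2$ and $\kappa\le0$ (Theorem 2), and into sharp moment asymptotics for odd $d$ (Theorem 3).

The closest earlier work concerns the representation of Markov kernels by random maps. Blumenthal and Corson (1970), Quas (1991) and Jost et al. (2015) prove the existence of continuous or smooth representations, and the last authors point out that constructions from global frames can fail for topological reasons. It is also known that a whole family of distributions cannot in general be coupled as well as each of its pairs, see Li and Anantharam (2019) and Lavenant (2024). Wang et al. (2026) bound such a gap from below through the Lie bracket of local transport velocities. To our knowledge, neither the optimal constants nor their dependence on the parity of $d$ have been found before for the Watson family.

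Our lower bounds adapt two known methods, the volume proof of the hairy ball theorem by Milnor (1978) and the growing balls of Sandier (1998) and Jerrard (1999). The matching upper bounds rest on the concavity that underlies the ACG envelope.

## 2 The Watson distribution and its generators

Let $d\ge2$ and $n=d-1$. Write $\mathbb S=\mathbb S^{d-1}$, $\upsilon$ for the uniform distribution on $\mathbb S$, and $\angle(x,y)=\arccos(x'y)$. Lipschitz constants refer to this distance, and $\|\cdot\|$ is the Euclidean or operator norm.

The Watson distribution has density $e^{\kappa(\mu'x)^2}/A$ with respect to $\upsilon$. We put

$$A=M\left(\tfrac12,\tfrac d2,\kappa\right),\qquad K=(e^{-\kappa}A)^{1/n}=M\left(\tfrac n2,\tfrac d2,-\kappa\right)^{1/n},\qquad \Lambda=\max(A,K).$$

The density is $1/A$ on the equator and $K^{-n}$ at $\pm\mu$. We have $A\le1\le K$ for $\kappa\le0$ and $K\le1\le A$ for $\kappa\ge0$. For fixed $d$ and $\kappa\to-\infty$, Laplace's method gives $A\asymp|\kappa|^{-1/2}$.

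A cap of radius $\rho$ has measure

$$H(\rho)=\frac1B\int_0^\rho\sin^{n-1}s\,ds,\qquad B=\mathrm B(1/2,n/2).$$

The angle $\Theta$ between $\mu$ and a Watson draw has distribution function

$$F(\theta)=\frac1A\int_0^\theta e^{\kappa\cos^2s}\,dH(s)=K^{-n}\int_0^\theta e^{-\kappa\sin^2s}\,dH(s).\tag{1}$$

Fix $d$ and $\kappa$. A *generator* is a jointly measurable random map $G:\mathbb S\to\mathbb S$ such that, for every $\mu$, the vector $G(\mu)$ is Watson distributed with mean direction $\mu$. No continuity is assumed, so rejection samplers are included. We call $G$ *even* if $G(-\mu)=G(\mu)$, i.e., if the output depends only on the axis $\pm\mu$. For $1<p\le\infty$ let

$$L_p(G)=\sup_{\mu\ne\nu}\frac{\|\angle(G(\mu),G(\nu))\|_{L^p}}{\angle(\mu,\nu)},\qquad \mathcal L_{d,p}(\kappa)=\inf_GL_p(G).$$

For a single pair $\mu,\nu$ a ratio of at most 1 is obtained by rotating one draw. Any growth of $\mathcal L_{d,p}$ therefore comes from serving all directions at once.

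For a linear map $T$ on a tangent space $\mu^\perp$, let $[T]_p^p$ be the average of $\|Tw\|^p$ over the unit vectors $w\in\mu^\perp$. The norm $[\cdot]_p$ is equivalent to the operator norm.

**Lemma 1.** *Let $G$ be a generator with $L=L_p(G)<\infty$.*

*(1) If $p=\infty$, then $G$ has a modification whose realizations are $L$-Lipschitz. This modification is even if $G$ is even.*

*(2) If $p<\infty$, then almost surely $G$ lies in the Sobolev space $W^{1,p}$, and $\mathbb E\int[DG]_p^p\,d\upsilon\le L^p$.*

*Proof.* (1) Almost surely $G$ is $L$-Lipschitz on a fixed countable, dense and symmetric set. Its continuous extension from this set agrees with $G$ almost surely at each $\mu$.

(2) Let $G_j(\mu)=\int G(Q\mu)\zeta_j(Q)\,dQ$, where the $\zeta_j$ are smooth probability densities on $SO(d)$ that concentrate at the identity. Every realization of $G_j$ is smooth and converges to that of $G$ in $L^p(\upsilon)$. By Minkowski's inequality,
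$$\mathbb E\|G_j(\mu)-G_j(\nu)\|^p\le L^p\angle(\mu,\nu)^p.$$
Fatou's lemma gives first $\mathbb E\int[DG_j]_p^p\,d\upsilon\le L^p$ and then $\mathbb E\liminf_j\int[DG_j]_p^p\,d\upsilon\le L^p$. The claim follows from weak compactness in $W^{1,p}$ and weak lower semicontinuity of the norm. □

## 3 Simulating by inversion from one uniform vector

Let $Y\sim\upsilon$ and $\rho=\angle(\mu,Y)$. The Saw sampler of Sablica et al. (2022, Algorithm 2) returns

$$G(\mu)=\cos\Theta\;\mu+\sin\Theta\;\frac{Y-\cos\rho\;\mu}{\sin\rho},\tag{2}$$

with $\Theta\sim F$ independent of $Y$. The unit vector in the second term is independent of $\rho$, and $\rho\sim H$. Hence we may instead reuse $\rho$ and take

$$\Theta=h(\rho),\qquad h=F^{-1}\circ H.$$

This is the classical inversion method applied to the colatitude. We denote the resulting generator by $G^\circ$. It needs $O(d)$ operations and one evaluation of the univariate function $h$, which we treat as exact.

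> **Algorithm 1** Inversion generator $G^\circ$
>
> 1. Sample $Y\sim\upsilon$ and set $\rho\leftarrow\arccos(\mu'Y)$
> 2. If $\rho\in\{0,\pi\}$, return $Y$
> 3. Set $\Theta\leftarrow F^{-1}(H(\rho))$ and return (2)

Write $\mu=\cos\rho\,Y+\sin\rho\,e$ with a unit vector $e\perp Y$. Then (2) becomes
$$G(\mu)=\cos(\Theta-\rho)\,Y-\sin(\Theta-\rho)\,e.$$
For $\mu\ne\pm Y$, the derivative $DG(\mu)$ thus has the singular values

$$\left|\frac{d\Theta}{d\rho}-1\right|\quad\text{(radial direction)},\qquad\frac{|\sin(\Theta-\rho)|}{\sin\rho}\quad\text{(the other $n-1$ directions)}.\tag{3}$$

For either choice of $\Theta$, $d\ge3$ and $p<\infty$, we have

$$L_p(G)^p=\mathbb E[DG(\mu)]_p^p.\tag{4}$$

Indeed, by symmetry $\mathbb E\|DG(\mu)w\|^p$ is the same for all $\mu$ and all unit vectors $w\perp\mu$, and a given geodesic almost surely misses $\pm Y$. Minkowski's inequality along the geodesic gives "$\le$", and Fatou's lemma gives "$\ge$".

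For the Saw sampler the second value in (3) is of order $1/\sin\rho$ near $\pm Y$. So for $d\ge3$ its constant $L_p$ is finite exactly when $p<d-1$.

For the ACG sampler with $\kappa\ne0$, the acceptance probability of the first candidate is a smooth nonconstant function of $\mu'Z/\|Z\|$, where $Z$ is the first normal vector drawn. With probability at least a constant times $\angle(\mu,\nu)$, this candidate is accepted at $\mu$ and rejected at a nearby $\nu$. The output at $\nu$ is then an independent draw, so $L_p=\infty$ for all $p>1$.

We turn to $G^\circ$. Since $h(\pi-\rho)=\pi-h(\rho)$, this generator is even, and it suffices to study $\rho\le\pi/2$.

**Lemma 2.** *On $(0,\pi/2)$ the following holds.*

*(1) The function $\sigma(\rho)=\tan h(\rho)/\tan\rho$ is nonincreasing, with limits $K$ and $1/A$. In particular $AK\ge1$.*

*(2) $1/\Lambda\le h'\le\sin(2h)/\sin(2\rho)\le\Lambda$.*

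*Proof.* From (1),
$$h'=Ae^{-\kappa\cos^2h}\left(\frac{\sin\rho}{\sin h}\right)^{n-1}.\tag{5}$$
As $\rho\to0$ we have $h\sim K\rho$ and so $h'\to K$. Also $h'(\pi/2)=A$. This gives the limits of $\sigma$.

Fix $\rho_0$ and put $a=\sigma(\rho_0)$. Let $h_a(\rho)=\arctan(a\tan\rho)$ and $F_a=H\circ h_a^{-1}$, which is the distribution function of the angle under an ACG distribution. Then
$$F_a'(\theta)=H'(\theta)\,a^{-n}\left(\cos^2\theta+a^{-2}\sin^2\theta\right)^{-d/2}.$$
With $s=\sin^2\theta$, the function
$$\log\frac{F'}{F_a'}=\text{const}-\kappa s+\frac d2\log\left(1-s+\frac s{a^2}\right)$$
is concave in $s$. The difference $F-F_a$ vanishes at $0$, $h(\rho_0)$ and $\pi/2$. By Rolle's theorem the logarithm has a zero on each side of $h(\rho_0)$, so it is nonnegative at $h(\rho_0)$. Therefore
$$h'(\rho_0)\le h_a'(\rho_0)=\frac{\sin2h(\rho_0)}{\sin2\rho_0}=\frac a{\cos^2\rho_0+a^2\sin^2\rho_0}\le\max(a,1/a).$$
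Since $(\log\sigma)'=2h'/\sin2h-2/\sin2\rho$, part (1) follows. Then $1/A\le a\le K$, which yields the upper bounds in (2).

For the lower bound, note that the boundary values $K$ and $A$ of $h'$ are at least $1/\Lambda$, because $AK\ge1$. If $n=1$, then $h'$ is monotone by (5) and we are done. If $n\ge2$, then (5) gives
$$(\log h')'=(n-1)\cot h\;(\sigma-qh'),\qquad q=1-\frac{2\kappa\sin^2h}{n-1}.$$
For $\kappa\ge0$ we have $q\le1$. At an interior minimum of $h'$ we then get $h'\ge qh'=\sigma\ge1/A$.

For $\kappa<0$ the function $\sigma/q$ is nonincreasing. The difference $h'-\sigma/q$ starts at 0 and is increasing wherever it is negative, so it is never negative. Hence $h'$ is nonincreasing, and $h'\ge A\ge1/\Lambda$. □

**Theorem 1.** *For all $d\ge2$ and $\kappa\in\mathbb R$, every realization of $G^\circ$ is $(\Lambda-1)$-Lipschitz.*

*Proof.* The map is continuous, and smooth away from $\pm Y$. For $\rho<\pi/2$ the values in (3) are $|h'-1|$ and $|\sigma-1|\cos h$. By Lemma 2, both $h'$ and $\sigma$ lie in $[1/\Lambda,\Lambda]$, and $1-1/\Lambda\le\Lambda-1$. □

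## 4 The optimal Lipschitz constant

To a map $g:\mathbb S\to\mathbb S$ we attach

$$\theta(\mu)=\angle(\mu,g(\mu)),\qquad t=\cos\theta,\qquad v(\mu)=g(\mu)-t\mu.$$

Thus $v$ is a tangent field of length $\sin\theta$. If $g$ is a generator, then by Fubini's theorem $\theta$ has distribution function $F$ under $\mathbb P\otimes\upsilon$.

For a unit vector $w\perp\mu$ we have $Dv\,w=(I-\mu\mu')Dg\,w-(w'g)\mu-tw$. As $(w'g)^2+t^2\le1$,

$$\|Dv\,w\|\le1+\|Dg\,w\|.\tag{6}$$

We use the fact that smooth maps are dense in $W^{1,n}(\mathbb S,\mathbb S)$, the exponent being the dimension of the domain (Schoen and Uhlenbeck, 1983; Brezis and Nirenberg, 1995).

**Lemma 3.** *Let $d$ be odd, $g\in W^{1,n}(\mathbb S,\mathbb S)$ and $r>0$. Then*
$$\int(r^2-\sin^2\theta)_+^{1/2}\,(1+r+\|Dg\|)^n\,d\upsilon\ge\frac{r^d}d.$$

*Proof.* By density we may assume that $g$ is smooth. Consider
$$\Phi:\mathbb S\times\mathbb R\to\mathbb R^d,\qquad\Phi(\mu,s)=v(\mu)+s\mu,$$
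for which $\|\Phi\|^2=\sin^2\theta+s^2$. Its Jacobian is the determinant of $(I-\mu\mu')Dv+sI$ on $\mu^\perp$. By (6), this is at most $(1+|s|+\|Dg\|)^n$ in absolute value.

Scaling $v$ to zero is a proper homotopy from $\Phi$ to the map $(\mu,s)\mapsto s\mu$. Under the latter, each nonzero point has two preimages, and the Jacobian $s^n$ is positive at both because $n$ is even. Hence $\Phi$ has degree 2, and its Jacobian integrates over $\{\|\Phi\|<r\}$ to twice the volume of a ball of radius $r$. This is $2|\mathbb S|r^d/d$, where $|\mathbb S|$ is the surface area. For given $\mu$, the admissible $s$ form an interval of length $2(r^2-\sin^2\theta)_+^{1/2}$, which proves the claim. □

**Theorem 2.** *Let $d\ge2$.*

*(1) For $\kappa\le0$,*
$$\mathcal L_{d,\infty}(\kappa)=\begin{cases}K-1&\text{for odd }d,\\ \min(1,K-1)&\text{for even }d.\end{cases}$$

*(2) For $\kappa>0$ we have $1-K\le\mathcal L_{d,\infty}(\kappa)\le\min(1,A-1)$. Moreover, $\mathcal L_{d,\infty}(\kappa)=1$ whenever $A\ge2^{d/2}$.*

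*(3) For every $\kappa\in\mathbb R$, the minimum of $L_\infty(G)$ over even generators is $\Lambda-1$, and it is attained by $G^\circ$.*

*Proof.* For the lower bounds, Lemma 1 lets us assume that all realizations of $G$ are $L$-Lipschitz. Then $\theta$ is $(1+L)$-Lipschitz.

*Step 1: odd dimension.* The integral of $(r^2-\|x\|^2)_+^{1/2}$ over $\mathbb R^n$ is half the volume of a $d$-dimensional ball of radius $r$. Adding the contributions of the two poles gives
$$\mathbb E(r^2-\sin^2\Theta)_+^{1/2}\sim K^{-n}r^d/d\qquad(r\to0).$$
Taking expectations in Lemma 3 and letting $r\to0$, we obtain $L\ge K-1$ for odd $d$.

*Step 2: fixed points.* Let $d$ be arbitrary, and suppose that $L<1$ or that $G$ is even. Then $G$ has a fixed point $a$. In the first case this is Banach's theorem. In the second, $G$ has even degree because preimages come in pairs, whereas a map without fixed points is homotopic to $\mu\mapsto-\mu$ and has degree $\pm1$.

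Now $\theta(\mu)\le(1+L)\angle(\mu,a)$ implies $F(r)\ge H(r/(1+L))$. Letting $r\to0$ gives $L\ge K-1$. If $L<1$, then also $\theta(\mu)\ge(1-L)\angle(\mu,a)$. This implies $F(r)\le H(r/(1-L))$ for small $r$, and so $L\ge1-K$.

*Step 3: the equator.* Keep the assumption of Step 2, and define the random angle $\alpha$ by $H(\alpha)=\upsilon(\theta\le\pi/2)$. If $G$ is even, then $\theta(-\mu)=\pi-\theta(\mu)$. As $\upsilon(\theta=\pi/2)=0$ almost surely, we get $\alpha=\pi/2$. If $L<1$, then both $G$ and $-G$ have fixed points. The sets $\{\theta<\pi/2\}$ and $\{\theta>\pi/2\}$ then contain caps of radius $\pi/4$, so $\alpha\in[\pi/4,3\pi/4]$.

Lévy's isoperimetric inequality (e.g., Ledoux, 2001) states that the closed $\varepsilon$-neighborhood of a set of measure $H(\alpha)>0$ has measure at least $H(\alpha+\varepsilon)$, provided $\alpha+\varepsilon\le\pi$. Hence, for small $r>0$,
$$F(\pi/2+r)-F(\pi/2)\ge\mathbb E\left[H\left(\alpha+\frac r{1+L}\right)-H(\alpha)\right].$$
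Dividing by $r$ and letting $r\to0$ gives $1+L\ge A\,\mathbb E\sin^{n-1}\alpha$. For even $G$ this means $L\ge A-1$. For $L<1$ it forces $A<2\cdot2^{(n-1)/2}=2^{d/2}$.

*Step 4: isometric generators.* All lower bounds are now proved. In view of Theorem 1, it remains to find a generator with $L=1$ when $d$ is even or $\kappa>0$.

For even $d$, let $J$ be a skew-symmetric orthogonal matrix. Take $Q$ uniform on $O(d)$ and an independent $\Theta\sim F$. Then $QJQ'\mu$ is uniform on the unit sphere of $\mu^\perp$. So the orthogonal matrix $\cos\Theta\,I+\sin\Theta\,QJQ'$ is a generator.

For $\kappa>0$ we have $e^{\kappa t^2}=\mathbb Ee^{\sqrt{2\kappa}Zt}$ with $Z\sim N(0,1)$. The Watson density is therefore a mixture, with weights not depending on $\mu$, of densities proportional to $e^{\pm\lambda\mu'x}$, $\lambda>0$. Hartman and Watson (1974) show that the von Mises–Fisher distribution with concentration $\lambda$ is that of spherical Brownian motion started at $\mu$ and stopped at an independent time, whose law depends only on $\lambda$ and $d$. Spherical Brownian motion can be written as $R_s\mu$, where $R_s$ is Brownian motion on $SO(d)$. Drawing the sign, $\lambda$ and the time $T$ thus gives a generator $\mu\mapsto\pm R_T\mu$. □

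The lower bound for odd $d$ is not caused by rare seeds. Suppose the realizations of $G$ have a random Lipschitz constant $\ell$. Dividing by $(1+r+\ell)^n$ before taking expectations in Step 1 gives $\mathbb E(1+\ell)^{-n}\le K^{-n}$, and hence
$$\mathbb P(1+\ell\le\varepsilon K)\le\varepsilon^{d-1}.$$

For $d\ge3$, part (1) also holds when input and output are regarded as axes. A Lipschitz map between projective spaces lifts to two maps $\pm g:\mathbb S\to\mathbb S$ with the same constant, and a random choice of sign gives a generator. Conversely, the optimal generators above are even or odd, so they act on axes.

### 4.1 Simple generators for even $d$ and for $\kappa>0$

The generators of Step 4 use a full random matrix. At a small loss in the constant we can keep the linear cost of the Saw sampler. Let $W=\cos\Theta$ with $\Theta\sim F$. Since $W$ does not involve $\mu$, it may be drawn by any method, including the adaptive rejection method of Sablica et al. (2022). All draws below are independent unless stated otherwise, $\chi_0^2=0$, and $J$ is block diagonal with $2\times2$ rotations by $\pi/2$.

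> **Algorithm 2** Generator for even $d\ge4$
>
> 1. Sample $W$, $Z\sim N(0,I_d)$ and $R\sim\chi^2_{d-4}$
> 2. $y\leftarrow\big(Z-(\mu'Z)\mu-((J\mu)'Z)J\mu\big)/\sqrt{Z'Z+R}$
> 3. $V\leftarrow(1-2y'y)J\mu+2\sqrt{1-y'y}\;y$
> 4. Return $W\mu+\sqrt{1-W^2}\;V$

> **Algorithm 3** Generator for $\kappa>0$
>
> 1. Sample $W$, then $j\sim\mathrm{Poisson}(\kappa W^2)$, then $R\sim\chi^2_{2j}$
> 2. Sample $Z\sim N(0,I_d)$ and a uniform sign $S$
> 3. $y\leftarrow(Z-(\mu'Z)\mu)/\sqrt{Z'Z+R}$
> 4. Return $y+S\sqrt{1-y'y}\;\mu$

Each uses $d$ normal draws, at most four other univariate draws, and $O(d)$ arithmetic operations. For $d=2$, the generator of Step 4 already has constant cost.

**Proposition 1.** *Algorithms 2 and 3 are generators, with $L_\infty\le3$ and $L_\infty\le2$ respectively.*

*Proof.* Put $N=2d-4$ for Algorithm 2. For Algorithm 3, condition on $j$ and put $N=d+2j$. Then $Z/\sqrt{Z'Z+R}$ consists of the first $d$ coordinates of a uniform unit vector $Y\in\mathbb R^N$. The vector $y$ is the projection of $Y$ onto a subspace of dimension $d-2$ or $d-1$, respectively. Its direction is uniform in this subspace and independent of its length.

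In Algorithm 2, $y'y\sim\mathrm{Beta}(\frac{d-2}2,\frac{d-2}2)$. So $1-2y'y$ is distributed as one coordinate of a uniform point on $\mathbb S^{d-2}$, and $V$ is uniform on the unit sphere of $\mu^\perp$, as required.

In Algorithm 3, $1-y'y\sim\mathrm{Beta}(j+\frac12,\frac n2)$. So given $j$, the output has density proportional to $(\mu'x)^{2j}$. The probability of $j$ is $\frac{\kappa^j}{j!A}\int(\mu'x)^{2j}d\upsilon(x)$, and summing over $j$ gives the Watson density.

Now fix the scalar draws $W$, $j$ and $S$, and write the output as $\Psi(\mu,Y)$. For a unit vector $b$ orthogonal to the subspace, $Y\mapsto y+\|Y-y\|b$ is a 1-Lipschitz map into the hemisphere with pole $b$. Algorithm 3 is this map with $b=S\mu$. In Algorithm 2, $V$ is obtained from it, with $b=J\mu$, by doubling the angle to the pole. Hence $\Psi$ is $\lambda$-Lipschitz in $Y$, with $\lambda=2$ for Algorithm 2 and $\lambda=1$ for Algorithm 3.

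Further, $\Psi(Q\mu,QY)=Q\Psi(\mu,Y)$ for $Q\in O(d)$, where in Algorithm 2 we require $QJ=JQ$. Given $\delta=\angle(\mu,\nu)$, there is such a $Q$ with $Q\mu=\nu$ that moves no unit vector by more than $\delta$. For Algorithm 3 take a plane rotation. For Algorithm 2, regard $J$ as multiplication by $i$, and take an element of $SU(2)$ acting on a complex two-dimensional subspace containing $\mu$ and $\nu$. It moves all unit vectors of this subspace by the same angle. Then
$$\angle(\Psi(\nu,Y),\Psi(\mu,Y))=\angle(Q\Psi(\mu,Q^{-1}Y),\Psi(\mu,Y))\le(1+\lambda)\delta.\qquad\square$$

## 5 Stability in the mean

By Theorem 2, $\mathcal L_{d,p}(\kappa)\le1$ unless $d$ is odd and $\kappa<0$. In this section $d\ge3$ is odd, $1<p<\infty$ and $k=-\kappa\ge2$. Positive constants $c$ and $C$ depend only on $d$ and $p$, and may change from line to line.

Let $\gamma$ be the average of $(1-w_1^2)^{n/2}$ over the unit vectors $w\in\mathbb R^n$, so that $\gamma=\mathrm B(n-\frac12,\frac12)/\mathrm B(\frac{n-1}2,\frac12)$. Put
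$$b_d=\frac{4\gamma}{n(n+2)B}=\frac{2(d-2)}{d^2-1}\binom{2d-4}{d-2}4^{2-d}.$$

**Theorem 3.** *For fixed odd $d\ge3$ and fixed $p$, the following holds as $k\to\infty$.*

*(1) If $p<d-1$, then $\mathcal L_{d,p}(-k)$ is bounded.*

*(2) If $p=d-1$, then $\mathcal L_{d,p}(-k)^p\sim b_dk$. In particular, $\mathcal L_{3,2}(-k)\sim\sqrt{k/8}$.*

*(3) If $p>d-1$, then $\mathcal L_{d,p}(-k)^p\asymp k^{-n/2}K^{p-n}$, where $K^n\asymp k^{-1/2}e^k$.*

*The same statements hold for $L_p(G^\circ)$.*

### 5.1 Proof of the upper bounds

By symmetry we take $\rho\le\pi/2$. Lemma 2 gives $\sigma\ge1/A\ge1$, so $h\ge\rho$. With $U=\sin h/\sin\rho$ it follows that $U\ge1$ and $h'\le U$. By (3) and (4),
$$L_p(G^\circ)^p\le\mathbb EU^p.$$
Part (1) follows because $\mathbb E\sin^{-p}\rho<\infty$ for $p<n$.

For $p>n$, put $\theta=h(\rho)$. Since $F(\theta)=H(\rho)\asymp\rho^n$, integration by parts gives
$$\mathbb EU^p\le C\int_0^{\pi/2}\theta^pF^{-p/n}\,dF\le C\int_0^{\pi/2}\theta^{p-1}F^{1-p/n}\,d\theta.$$
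Here the boundary term vanishes at 0 and is negative at $\pi/2$. Restricting the second integral in (1) to $[\theta/2,\theta]$ shows that $F(\theta)\ge cK^{-n}\theta^ne^{ck\theta^2}$. Hence
$$\mathbb EU^p\le CK^{p-n}\int_0^\infty\theta^{n-1}e^{-ck\theta^2}d\theta\le Ck^{-n/2}K^{p-n}.$$

For $p=n$, (3) gives $[DG^\circ]_n\le1+h'+\gamma^{1/n}U$. The radial term has bounded moment, since $h'\sin\rho\le1$ implies
$$\mathbb E(h')^n\le\frac2B\int_0^{\pi/2}h'\,d\rho=\frac\pi B.$$
For the main term, integration by parts gives
$$\mathbb EU^n=\frac2B\int_0^{\pi/2}\frac{\sin^nh}{\sin\rho}\,d\rho=\frac2B\int_0^{\pi/2}\log\cot\frac{h^{-1}(\theta)}2\;d(\sin^n\theta).$$
Restricting the first integral in (1) to $[(1-1/k)\theta,\theta]$ and using $A\le1$, we find $F(\theta)\ge ck^{-1}\theta^ne^{-k\cos^2\theta}$. For $\rho=h^{-1}(\theta)$ we have $\rho^n\ge cF(\theta)$, and therefore
$$\log\cot\frac\rho2\le\log\frac2\rho\le\frac kn\cos^2\theta+\log\frac1\theta+C\log k.$$
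As $\int_0^{\pi/2}\cos^2\theta\,d(\sin^n\theta)=2/(n+2)$, we get $\gamma\,\mathbb EU^n\le b_dk+C\log k$. Minkowski's inequality and (4) now give $L_n(G^\circ)^n\le(b_d+o(1))k$. □

### 5.2 Proof of the lower bound for $p>d-1$

Let $L=L_p(G)<\infty$ and $r=k^{-1/2}$. By (1), $\mathbb P(\sin\Theta<r)\le C(r/K)^n$. Lemmas 1 and 3 and Hölder's inequality give
$$\frac{r^n}d\le\mathbb E\int_{\{\sin\theta<r\}}(2+\|DG\|)^n\,d\upsilon\le C(1+L)^n(r/K)^{n(1-n/p)}.$$
Thus $(1+L)^p\ge ck^{-n/2}K^{p-n}$. The right side tends to infinity, which proves (3). □

### 5.3 Proof of the lower bound for $p=d-1$

At the critical exponent, every length scale around the zeros of $v$ contributes. We need two lemmas. The first is a standard chaining estimate (cf. Heinonen and Koskela, 1998). The second is the ball construction of Sandier (1998) and Jerrard (1999), carried out on the sphere for the norm $[\cdot]_n$.

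**Lemma 4.** *Let $\phi:\mathbb S\to[0,1]$ be Lipschitz and vanish outside a set of measure $m>0$. Then $\{\phi=1\}$ can be covered by finitely many open caps whose radii sum to at most $Cm^{1/n}\left(1+\int\|\nabla\phi\|^nd\upsilon\right)$.*

*Proof.* If $m>1/4$, cover the whole sphere. Otherwise choose $r$ with $H(r)=2m$, so that $r\le Cm^{1/n}$.

Let $\phi(x)=1$, and let $\phi_i$ be the mean of $\phi$ over the open cap $\Delta_i$ with center $x$ and radius $2^{-i}r$. Then $\phi_0\le1/2$ and $\phi_i\to1$. Poincaré's inequality gives
$$|\phi_{i+1}-\phi_i|^n\le C\int_{\Delta_i}\|\nabla\phi\|^nd\upsilon.$$
Since $\sum_i2^{-i/n}<\infty$, the integral is at least $c2^{-i}$ for some $i$. So every such $x$ is the center of a cap $\Delta$ of radius at most $Cr\int_\Delta\|\nabla\phi\|^nd\upsilon$. By compactness and Vitali's lemma, finitely many disjoint such caps cover $\{\phi=1\}$ after their radii are tripled. □

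**Lemma 5.** *Let $d$ be odd and let $v$ be a smooth tangent field. Suppose its zeros lie in a finite union $O$ of open caps whose radii sum to $\varepsilon$. Then $u=v/\|v\|$ satisfies*
$$\int_{\mathbb S\setminus O}[Du]_n^n\,d\upsilon\ge\frac{2\gamma}B\left(\log\frac1\varepsilon-n\right).$$

*Proof.* We may assume $\varepsilon<1$. Consider a cap with center $a$ and radius $r\le1$ whose boundary $\Gamma$ contains no zero of $v$. Let $P$ be the projection onto $a^\perp$. On $\Gamma$ we have $\|Pu\|\ge\cos r$. The degree $\iota$ of the map $\psi=Pu/\|Pu\|$ from $\Gamma$ to the unit sphere of $a^\perp$ is the total index of $v$ in the cap.

At a point of $\Gamma$, write a unit tangent vector of $\mathbb S$ as $w=w_1e+\sqrt{1-w_1^2}\,\tau$, with $e$ normal and $\tau$ tangent to $\Gamma$. Averaging over the sign of $w_1$ and using convexity gives the first inequality in
$$[Du]_n^n\ge\gamma\operatorname{avg}_\tau\|Du\,\tau\|^n\ge\gamma\cos^nr\left(\operatorname{avg}_\tau\|D\psi\,\tau\|^2\right)^{n/2}\ge\gamma\cos^nr\,|\det D\psi|^{n/(n-1)}.$$
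The second uses $\|D\psi\,\tau\|\le\|Du\,\tau\|/\cos r$ and Jensen's inequality. The third is the inequality of arithmetic and geometric means for the squared singular values.

Let $\omega=|\mathbb S|/B$ be the area of $\mathbb S^{n-1}$. Then $\int_\Gamma|\det D\psi|\ge|\iota|\omega$, and $\Gamma$ has area at most $\omega r^{n-1}$. Since $\iota$ is an integer, Hölder's inequality yields
$$\int_\Gamma[Du]_n^n\ge\gamma\omega|\iota|\,\frac{\cos^nr}r.\tag{7}$$

Two closed caps that meet are contained in one cap whose radius is the sum of theirs. Merge the closures of the given caps in this way until they are disjoint. Then expand all radii by a common factor, merging again whenever caps touch, until the sum $s$ of the radii reaches 1.

There are only finitely many mergers, and between them each radius satisfies $dr/r=ds/s$. The annuli swept out do not overlap and lie outside $O$. By the Poincaré–Hopf theorem, the indices of the caps always sum to the Euler characteristic of $\mathbb S$, which is 2. Integrating (7) and dividing by $|\mathbb S|$ gives the lower bound
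$$\frac{2\gamma}B\int_\varepsilon^1\cos^ns\,\frac{ds}s.$$
The claim follows from $\cos^ns\ge1-ns^2/2$. □

We can now complete the proof of Theorem 3. Fix $\eta\in(0,1)$, and let $C_\eta$ denote positive constants that may also depend on $\eta$. For $g\in W^{1,n}(\mathbb S,\mathbb S)$ put
$$\mathcal E=\int\operatorname{avg}_w(1+\|Dg\,w\|)^nd\upsilon,\qquad m(z)=\upsilon(t^2\ge z),\qquad\chi(y)=\frac n2(1-y)^{n/2-1}.$$
Note that $\mathcal E\ge1$ and $\int_0^1\chi=1$. We claim that
$$\frac B{2\gamma}\mathcal E+\log\mathcal E+C_\eta\ge\frac1n\int_0^{1-\eta}\chi(z+\eta)\log\frac1{m(z)}\,dz.\tag{8}$$

Suppose first that $g$ is smooth, and let $0<z<1-\eta$. The field $v$ has a zero, so $m(z)>0$. Apply Lemma 4 to $\phi=\min(1,(t^2-z)_+/\eta)$, for which $\int\|\nabla\phi\|^nd\upsilon\le C_\eta\mathcal E$. It covers the set $\{t^2\ge z+\eta\}$, which contains all zeros of $v$, by caps of total radius at most $C_\eta m(z)^{1/n}\mathcal E$. By Lemma 5,
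$$\int_{\{t^2<z+\eta\}}[Du]_n^n\,d\upsilon\ge\frac{2\gamma}B\left(\frac1n\log\frac1{m(z)}-\log\mathcal E-C_\eta\right).$$
On the other hand, $\|v\|\,\|Du\,w\|\le\|Dv\,w\|$ and $\|v\|^n=\int_{t^2}^1\chi(y)\,dy$. With (6) this gives
$$\mathcal E\ge\int_0^1\chi(y)\int_{\{t^2<y\}}[Du]_n^n\,d\upsilon\,dy.$$
Restricting to $y=z+\eta\ge\eta$ and combining the last two displays proves (8) for smooth $g$.

For general $g$, take smooth maps $g_j\to g$ in $W^{1,n}$ and almost everywhere. Then $\mathcal E_j\to\mathcal E$ and $\limsup_jm_j(z)\le m(z)$. So (8) passes to the limit by Fatou's lemma.

Now let $G$ be a generator with $L=L_n(G)<\infty$. By Lemma 1, (8) applies to almost every realization, and $\mathbb E\mathcal E\le(1+L)^n$ by Minkowski's inequality. Moreover, $\mathbb Em(z)\le e^{-kz}/A$. Jensen's inequality therefore gives
$$\mathbb E\log\frac1{m(z)}\ge kz-C\log k,\qquad\mathbb E\log\mathcal E\le n\log(1+L).$$
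Taking expectations in (8), we obtain
$$\frac B{2\gamma}(1+L)^n+n\log(1+L)\ge\frac{2(1-\eta)^{n/2+1}}{n(n+2)}\,k-C_\eta\log k.$$
This holds for every generator. Letting $k\to\infty$ and then $\eta\to0$ gives $\liminf\mathcal L_{d,n}(-k)^n/k\ge b_d$. □

Both lower bounds use only the average over $\mu$ of the moments of $DG$. For $d=3$, every generator with realizations in $W^{1,2}$ thus has a Jacobian whose expected squared Frobenius norm, averaged over $\mu$, is at least $(1/4-o(1))|\kappa|$ as $\kappa\to-\infty$.

## 6 Numerical comparison

Table 1 evaluates the formula of Theorem 2 at the negative concentrations used in the timings of Sablica et al. (2022).

| | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|
| $\kappa=-1$ | 0.42 | 0.30 | 0.23 | 0.19 |
| $\kappa=-10$ | 78 | 1 | 8.7 | 1 |
| $\kappa=-50$ | $2.5\cdot10^{10}$ | 1 | $1.8\cdot10^{5}$ | 1 |
| $\kappa=-100$ | $1.5\cdot10^{21}$ | 1 | $4.3\cdot10^{10}$ | 1 |

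Table 1: The optimal Lipschitz constant $\mathcal L_{d,\infty}(\kappa)$, rounded to two digits. The entries 1 are exact.

The effect of parity persists in high dimension. For $\kappa\le0$, Jensen's inequality and $A\le1$ give $e^{|\kappa|/d}\le K\le e^{|\kappa|/(d-1)}$. With $\kappa=-\beta d$ and $\beta\ge0$ fixed, the optimum therefore tends to $e^\beta-1$ along odd dimensions and to $\min(1,e^\beta-1)$ along even ones. The two limits separate at $\beta=\log2$.

## 7 Conclusions

In this paper we determined how stable an exact Watson sampler can be as a function of the mean direction. For $\kappa\le0$, the optimal Lipschitz constant is $K-1$ in odd dimensions and $\min(1,K-1)$ in even dimensions. Among samplers whose output depends only on the axis $\pm\mu$, it is $\max(A,K)-1$ for all $d$ and $\kappa$. For odd $d$ and $\kappa\to-\infty$, stability in $p$-th mean changes character at $p=d-1$, and inversion is asymptotically optimal there, including the constant.

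These lower bounds concern one sampler used on the whole sphere. If $\mu$ is confined to a fixed cap of radius less than $\pi$, rotating a single draw gives a Lipschitz constant independent of $\kappa$. For unrestricted samplers with $\kappa>0$ and $A<2^{d/2}$, Theorem 2 only brackets the optimum, and its exact value remains open.

## References

R. M. Blumenthal and H. H. Corson. On continuous collections of measures. *Annales de l'Institut Fourier*, 20(2):193–199, 1970.

H. Brezis and L. Nirenberg. Degree theory and BMO; Part I: Compact manifolds without boundaries. *Selecta Mathematica*, 1:197–263, 1995.

T. R. Davidson, L. Falorsi, N. De Cao, T. Kipf, and J. M. Tomczak. Hyperspherical variational auto-encoders. arXiv:1804.00891, 2018.

P. Hartman and G. S. Watson. "Normal" distribution functions on spheres and the modified Bessel functions. *Annals of Probability*, 2(4):593–607, 1974.

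J. Heinonen and P. Koskela. Quasiconformal maps in metric spaces with controlled geometry. *Acta Mathematica*, 181:1–61, 1998.

R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM Journal on Mathematical Analysis*, 30(4):721–746, 1999.

J. Jost, M. Kell, and C. S. Rodrigues. Representation of Markov chains by random maps: existence and regularity conditions. *Calculus of Variations and Partial Differential Equations*, 54:2637–2655, 2015.

J. T. Kent, A. M. Ganeiber, and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics*, 27(2):291–301, 2018.

H. Lavenant. Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260, version of December 2024.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

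C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

J. Milnor. Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *American Mathematical Monthly*, 85(7):521–524, 1978.

S. Power. A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026a.

S. Power. Uniform efficiency of the Ulrich–Wood sampler for the von Mises–Fisher distribution. arXiv:2609.27884, 2026b.

A. N. Quas. On representations of Markov chains by random smooth maps. *Bulletin of the London Mathematical Society*, 23(5):487–492, 1991.

L. Sablica, K. Hornik, and J. Leydold. Random sampling from the Watson distribution. Preprint, Vienna University of Economics and Business, 2022. doi: 10.57938/6e5ffebc-7ad2-4225-9909-d8833529e808.

E. Sandier. Lower bounds for the energy of unit vector fields and applications. *Journal of Functional Analysis*, 152(2):379–403, 1998.

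J. G. Saw. A family of distributions on the m-sphere and some hypothesis tests. *Biometrika*, 65(1):69–73, 1978.

R. Schoen and K. Uhlenbeck. Boundary regularity and the Dirichlet problem for harmonic maps. *Journal of Differential Geometry*, 18(2):253–268, 1983.

G. Ulrich. Computer generation of distributions on the m-sphere. *Journal of the Royal Statistical Society, Series C*, 33(2):158–163, 1984.

X. Wang, X. Zhou, and Z. Zhang. Curvature bounds for the cost of coherence in conditional optimal transport. arXiv:2610.09738, 2026.
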